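# A Convex Function with No Ray of Strong Convergence of Subgradients on Every Separable Banach Space Containing $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract** On every separable Banach space containing $\ell_1$, a Lipschitz, Gâteaux differentiable convex function is constructed with the following property: among any four distinct collinear points, two have gradients at least a fixed distance apart. The number four is optimal. No sequence of gradients taken at distinct points of a line, or of any finite-dimensional affine subspace, converges strongly or even weakly. As a consequence, a nonzero separable Banach lattice has a separable dual if and only if each continuous convex function on it has a strongly convergent sequence of subgradients along at least one ray.

**Keywords** Convexity · Subdifferentials · Strong convergence of subgradients · Giannessi's question · Spaces containing $\ell_1$

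**Mathematics Subject Classification** Primary 49J52; Secondary 46G05 · 46B20 · 52A41

## 1 Introduction

Giannessi [1] asked whether the gradients of a convex function must converge as the argument approaches the endpoint of a ray. Counterexamples in the plane were found in [2–4]. In finite dimensions such rays are exceptional, since at each point the limit exists for almost every direction; see Lemma 3.1 in Zagrodny's paper [5]. Theorem 3.1 of that paper gives a condition, in a general Banach space, under which subgradients $x_n^*\in\partial f(x+t_nw)$, with $t_n\downarrow0$, have a strongly convergent subsequence. Let us call the ray from $x$ in the direction $w\neq0$ *good* if at least one such sequence converges strongly. This is a mild requirement, and it suggests the question: *does every continuous convex function on a Banach space have at least one good ray?*

Every ray issuing from a point of Fréchet differentiability is good, so the answer is positive when the dual is separable [6, 7]. Every other separable space has a nowhere Fréchet differentiable equivalent norm [8]. On $\ell_1$ such a norm can be Gâteaux differentiable off the origin; see [7]. The closest result known to us is due to Deville, Godefroy, Hare and Zizler [9]: all Gâteaux differentiable continuous convex functions on a separable space are densely Fréchet differentiable if and only if the dual has the weak\* convex point of continuity property.

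These results do not decide the question, because the failure of Fréchet differentiability may be visible only along sequences that keep changing direction. Every norm has good rays, namely the radial ones. The function $\sum_n(x_n^2+4^{-n})^{1/2}$ on $\ell_1$ is nowhere Fréchet differentiable, yet all rays parallel to a coordinate axis are good.

We show that the answer is negative in every separable Banach space containing $\ell_1$, for instance in $\ell_1$, $L_1[0,1]$ and $C[0,1]$. The function in Theorem 3.1 is Lipschitz and Gâteaux differentiable, so its gradients converge weak\* along every ray. Nevertheless, its gradients at $k+3$ distinct points of a $k$-dimensional affine subspace form a set of diameter at least $c/(k+2)$, with $c>0$ fixed. Lemma 3.1 shows that no continuous convex function admits such a bound for $k+2$ points when $k\geq1$. Moreover, the gradients at any infinite subset of a finite-dimensional affine subspace contain an $\ell_1$-basis of the same cardinality. For separable Banach lattices the question is settled completely in Corollary 3.1.

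The construction uses several known tools. These are Pełczyński's quotient theorem [10, 11], the Gibbs variational formula iterated as in dynamic programming (see [12]), and the comparison of measures through their conditional probabilities, which goes back to Kakutani [13]. The additional ingredient is a complex-valued perturbation of the entropy, studied in Lemma 2.2.

## 2 Preliminaries

All Banach spaces are real, and "$X$ contains $\ell_1$" refers to an isomorphic copy. The subdifferential of a convex function $f$ is denoted by $\partial f$, and its Gâteaux derivative by $f'$. We write $t_n\downarrow0$ for a sequence of positive numbers tending to zero. For a compact metric space $K$, we identify $C(K)^*$ with the space $\mathcal M(K)$ of signed Borel measures, with the total variation norm. Throughout,
$$\eta:=10^{-3}.$$

We use the following theorem of Pełczyński [10]; see also Hagler [11]. *For a separable Banach space $X$, the following are equivalent: $X$ contains $\ell_1$; there is a bounded linear map of $X$ onto $C[0,1]$; $X^*$ contains $\ell_1(\Gamma)$ for a set $\Gamma$ of cardinality continuum.*

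**Lemma 2.1** *Let $X$ be a separable Banach space containing $\ell_1$. Let $W\subset X$ be a finite-dimensional subspace, $Z\subset X^*$ a norm separable subspace, and $\Omega$ a space homeomorphic to the Cantor set. There are $c_0>0$ and a bounded linear operator $T:X\to C(\Omega)$, vanishing on $W$, such that*
$$\|T^*\nu+z^*\|\geq c_0\|\nu\|\qquad\text{for all }\nu\in\mathcal M(\Omega),\ z^*\in Z.\tag{1}$$

*Proof* The space $X/W$ is separable and contains $\ell_1$. Hence there is a bounded linear surjection $R:X\to C[0,1]$ vanishing on $W$. For some $c_0>0$ we have $\|R^*\nu\|\geq2c_0\|\nu\|$ for all $\nu$.

The interval $[0,1]$ contains uncountably many pairwise disjoint copies $K_\xi$ of the Cantor set. Suppose that for each $\xi$ there are $\nu_\xi\in\mathcal M(K_\xi)$ of norm one and $z_\xi^*\in Z$ with $\|R^*\nu_\xi+z_\xi^*\|<c_0$. For $\xi\neq\xi'$ we have $\|\nu_\xi-\nu_{\xi'}\|=2$, and so $\|z_\xi^*-z_{\xi'}^*\|\geq2c_0$. This contradicts the separability of $Z$.

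Take $\xi$ for which no such pair exists, identify $K_\xi$ with $\Omega$, and put $Tx:=(Rx)|_{K_\xi}$. □

For $n\geq2$, let $\Sigma_n$ be the simplex of probability vectors in $\mathbb R^n$, and let $\Sigma_n^+$ consist of those with all coordinates positive. The imaginary unit is $\mathrm i$. We put $s^{\mathrm i}:=e^{\mathrm i\log s}$ for $s>0$, $0^{1+\mathrm i}:=0$ and $0\log0:=0$. Define
$$\tau_j(p):=\sum_{l>j}p_l,\qquad E(p):=\sum_jp_j\log(np_j),\qquad H(p):=\sum_jp_j^{1+\mathrm i}\,\tau_j(p).$$
On the open positive orthant, the partial derivatives of $H$ are
$$H_j(p)=(1+\mathrm i)\,p_j^{\mathrm i}\,\tau_j(p)+\sum_{l<j}p_l^{1+\mathrm i}.\tag{2}$$
The essential property of $H$ is part (d) below: if $p$ has small coordinates, then $H_j(p)$ cannot be nearly independent of $j$.

**Lemma 2.2** *We have $|H|\leq1$ on $\Sigma_n$. For $p,q\in\Sigma_n^+$ and $h\in\mathbb R^n$ the following hold.*

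(a) $|H_j(p)|\leq\sqrt2$ *and* $\sum_jp_jH_j(p)=(2+\mathrm i)H(p)$.

(b) $|H''(p)(h,h)|\leq2\sqrt2\sum_jh_j^2/p_j$.

(c) $|H_j(p)-H_j(q)|\leq\sqrt2\,\big(|\log(p_j/q_j)|+\|p-q\|_1\big)$.

(d) *If $\max_jp_j\leq\eta$ and $\sum_{j\in J}p_j\geq1-\eta$, then $|H_j(p)-H_{j'}(p)|\geq0.4$ for some $j,j'\in J$.*

*Proof* The bound on $H$ is clear. By (2), $|H_j(p)|\leq\sqrt2\,\tau_j(p)+\sum_{l<j}p_l\leq\sqrt2$. The identity in (a) follows from (2) by changing the order of summation.

For (b), we compute
$$H''(p)(h,h)=(1+\mathrm i)\sum_j\Big(\mathrm i\,p_j^{\mathrm i-1}h_j^2\,\tau_j(p)+2p_j^{\mathrm i}h_j\,\tau_j(h)\Big).$$
By the Cauchy–Schwarz inequality, $2\sum_j|h_j||\tau_j(h)|\leq\|h\|_1^2\leq\sum_jh_j^2/p_j$. This gives (b).

Part (c) follows from (2) and the inequalities
$$|p_j^{\mathrm i}\tau_j(p)-q_j^{\mathrm i}\tau_j(q)|\leq|\log(p_j/q_j)|+\sum_{l>j}|p_l-q_l|,\qquad|p_l^{1+\mathrm i}-q_l^{1+\mathrm i}|\leq\sqrt2\,|p_l-q_l|.$$

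For (d), take $j:=\min J$ and $j':=\max J$. Then $\sum_{l<j}p_l\leq\eta$, $\tau_j(p)\geq1-2\eta$ and $\tau_{j'}(p)\leq\eta$. Therefore
$$|H_j(p)|\geq\sqrt2(1-2\eta)-\eta>1.41,\qquad|H_{j'}(p)|\leq\sqrt2\,\eta+1<1.01.\qquad\square$$

Given $\kappa>0$, define for $\zeta\in\mathbb C$ and $v\in\mathbb R^n$
$$\Phi(\zeta,v):=\max_{p\in\Sigma_n}\Big\{\langle p,v\rangle-\kappa E(p)-\frac\kappa4\operatorname{Re}\big(\zeta H(p)\big)\Big\}.\tag{3}$$
For $\zeta=0$ this is the Gibbs formula for $\kappa\log\big(n^{-1}\sum_je^{v_j/\kappa}\big)$. In particular, $\Phi(0,0)=0$. Directly from (3),
$$\min_j(v_j'-v_j)-\kappa|\zeta'-\zeta|\leq\Phi(\zeta',v')-\Phi(\zeta,v)\leq\max_j(v_j'-v_j)+\kappa|\zeta'-\zeta|.\tag{4}$$

**Lemma 2.3** *Let $|\zeta|\leq1$ and $v\in\mathbb R^n$. The maximum in (3) is attained at a single point $p=P(\zeta,v)$, which belongs to $\Sigma_n^+$. The function $\Phi$ is differentiable at $(\zeta,v)$ in the real sense, with derivative*
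$$(\zeta',v')\mapsto\langle p,v'\rangle-\frac\kappa4\operatorname{Re}\big(\zeta'H(p)\big).$$
*For every $j$,*
$$v_j-\Phi(\zeta,v)=\kappa\log(np_j)+\frac\kappa4\operatorname{Re}\Big(\zeta\big(H_j(p)-(1+\mathrm i)H(p)\big)\Big),\tag{5}$$
*and the last term has absolute value at most $\kappa$.*

*Proof* If $p$ has a zero coordinate, then the one-sided derivative of $E$ at $p$ towards the uniform vector is $-\infty$. By Lemma 2.2(a), $H$ is Lipschitz on $\Sigma_n$. Hence all maximizers lie in $\Sigma_n^+$.

On $\Sigma_n^+$ we have $E''(p)(h,h)=\sum_jh_j^2/p_j$. Since $2\sqrt2<4$, Lemma 2.2(b) shows that the maximized function is strictly concave there. Thus the maximizer is unique.

The function $\Phi$ is the maximum of a continuous, compactly indexed family of affine functions, of which only one is active at $(\zeta,v)$. Danskin's theorem [14] gives its differentiability and the stated derivative.

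By the Lagrange multiplier rule, the number
$$\sigma:=v_j-\kappa\log(np_j)-\frac\kappa4\operatorname{Re}\big(\zeta H_j(p)\big)$$
does not depend on $j$. Multiply by $p_j$, sum over $j$, and use Lemma 2.2(a). This gives $\sigma=\Phi(\zeta,v)-\frac\kappa4\operatorname{Re}\big(\zeta(1+\mathrm i)H(p)\big)$, which is (5). The last term of (5) is at most $2\sqrt2\,\kappa/4$ in absolute value. □

The parameter $\zeta$ will depend on the point of the space through the following functions.

**Lemma 2.4** *Let $X$ be a separable Banach space. There are a closed separable subspace $Z\subset X^*$ and Lipschitz, Fréchet differentiable functions $\gamma_m:X\to\mathbb C$ and $\theta_m:X\to\mathbb R$, $m\geq1$, with $|\gamma_m|\leq1$ and $\theta_m(0)=0$, such that:*

(a) *the derivatives of $\operatorname{Re}\gamma_m$, $\operatorname{Im}\gamma_m$ and $\theta_m$ take values in $Z$;*

(b) *$\theta_m+\operatorname{Re}(z\gamma_m)$ is convex whenever $z\in\mathbb C$ and $|z|\leq1$;*

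(c) *for any distinct $x_1,\dots,x_N\in X$ and any $\zeta_1,\dots,\zeta_N$ in the closed unit disc, there are infinitely many $m$ with $|\gamma_m(x_r)-\zeta_r|\leq\eta$ for all $r$.*

*Proof* Let $Z$ be the closed span of a sequence $\{e_d^*\}$ separating the points of $X$, and put $Q_d:=(e_1^*,\dots,e_d^*):X\to\mathbb R^d$. For each $d$, consider the compactly supported $C^\infty$ functions from $\mathbb R^d$ to the closed unit disc, and choose among them a countable uniformly dense family $\mathcal U_d$. Let $\{\gamma_m\}$ list all functions $u\circ Q_d$, with $d\geq1$ and $u\in\mathcal U_d$, each infinitely many times.

For large $d$ the points $Q_dx_r$ are distinct, and the values $\zeta_r$ can be interpolated by bumps with disjoint supports. This gives (c).

If $\gamma_m=u\circ Q_d$, put $\theta_m(x):=C_m\big(\sqrt{1+|Q_dx|^2}-1\big)$, where $|\cdot|$ is the Euclidean norm. The Hessian of $\sqrt{1+|\cdot|^2}$ is positive definite everywhere, and uniformly so on the support of $u$. Hence (b) holds if $C_m$ is large enough. Part (a) is clear. □

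## 3 Lack of Relative Compactness of Sets of Subgradients

We begin with a limitation on every possible example. One affine relation between points never prevents their subgradients from being close. This is a routine consequence of Ekeland's principle [15].

**Lemma 3.1** *Let $f$ be a continuous convex function on a Banach space $X$, and let $\varepsilon>0$.*

(a) *If $1\leq k\leq\dim X$, then some $k$-dimensional affine subspace contains distinct points $x_0,\dots,x_{k+1}$ having subgradients $x_r^*\in\partial f(x_r)$ with $\|x_r^*-x_0^*\|\leq\varepsilon$ for all $r$.*

(b) *For every $w\neq0$ there are $x\in X$, $t>0$, $x^*\in\partial f(x)$ and $y^*\in\partial f(x+tw)$ with $\|y^*-x^*\|\leq\varepsilon$.*

*Proof* (a) Let $Y$ be a $k$-dimensional subspace, and let $y\in Y$ be a point of differentiability of $f|_Y$. Choose distinct nonzero $u_1,\dots,u_{k+1}\in Y$ with sum zero. On $X^{k+1}$, with the sum norm, consider the continuous nonnegative function
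$$g(y_1,\dots,y_{k+1}):=\sum_rf(y_r)-(k+1)f\Big(\frac1{k+1}\sum_ry_r\Big).$$
Its value at $(y+tu_r)_r$ is $o(t)$ as $t\downarrow0$. By Ekeland's principle, within distance $o(t)$ of this point there is $\bar x=(x_1,\dots,x_{k+1})$ which minimizes $g+\varepsilon\|\cdot-\bar x\|$. Let $x_0$ be the mean of $x_1,\dots,x_{k+1}$. For small $t$ the points $x_0,\dots,x_{k+1}$ are distinct, and their affine hull has dimension at most $k$.

Take $x_0^*\in\partial f(x_0)$. In the last term of $g$, replace $f$ by $f(x_0)+\langle x_0^*,\cdot-x_0\rangle$. This produces a majorant of $g$ which agrees with $g$ at $\bar x$. Hence, for $r\geq1$, the point $x_r$ minimizes $f-x_0^*+\varepsilon\|\cdot-x_r\|$. The sum rule for subdifferentials provides $x_r^*$.

(b) On a fixed small closed ball centered at $0$, the function $g:=f(\cdot+tw)-f$ is uniformly $O(t)$. For small $t$, Ekeland's principle gives an interior point $x$ which minimizes $g+\varepsilon\|\cdot-x\|$ on this ball. Take $x^*\in\partial f(x)$. Then $x$ is a local minimizer of the convex function $f(\cdot+tw)-x^*+\varepsilon\|\cdot-x\|$, and the sum rule applies again. □

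We now construct a function for which two independent affine relations always prevent closeness.

Let $X$ be a separable Banach space containing $\ell_1$, and let $W\subset X$ be a finite-dimensional subspace. Take $Z$, $\gamma_m$ and $\theta_m$ from Lemma 2.4, and let $L_m\geq1$ be a Lipschitz constant of both $\gamma_m$ and $\theta_m$. Choose $\kappa_m>0$ and integers $n_m$ with
$$\kappa_mL_m\leq2^{-m},\qquad\kappa_{m+1}\leq\eta\kappa_m,\qquad n_m\geq\eta^{-1}e^{1/\kappa_m}.\tag{6}$$
Let $\Phi_m$ and $P_m$ be the maps of Lemma 2.3 for $\kappa=\kappa_m$ and $n=n_m$. Put
$$\Omega:=\prod_{m\geq1}\{1,\dots,n_m\},$$
and take $T$ and $c_0$ from Lemma 2.1.

Denote by $\omega|m$ the initial word of length $m$ of $\omega\in\Omega$, and by $\Omega_m$ the set of all such words. Thus $\Omega_0=\{\emptyset\}$. For a word $a$, let $[a]\subset\Omega$ be the set of sequences beginning with $a$, and let $aj$ be $a$ followed by the letter $j$. For $y\in C(\Omega)$, let $\operatorname{osc}_m(y)$ be the largest oscillation of $y$ on a set $[a]$ with $a\in\Omega_m$. By uniform continuity, $\operatorname{osc}_m(y)\to0$.

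For $M\geq1$ and $x\in X$, put $V_a^M(x):=\max_{[a]}Tx$ when $a\in\Omega_M$. Continue backwards, for $m=M,\dots,1$, by
$$V_a^M(x):=\Phi_m\big(\gamma_m(x),(V_{aj}^M(x))_{j\leq n_m}\big),\qquad a\in\Omega_{m-1}.\tag{7}$$
Backward induction, using (4), (6) and $\Phi_m(0,0)=0$, shows that for $a\in\Omega_m$, $0\leq m\leq M$, and $x,h\in X$,
$$\min_{[a]}Tx-2^{-m}\leq V_a^M(x)\leq\max_{[a]}Tx+2^{-m},\tag{8}$$
$$\min_{[a]}Th-2^{-m}\|h\|\leq V_a^M(x+h)-V_a^M(x)\leq\max_{[a]}Th+2^{-m}\|h\|.\tag{9}$$

If $M'\geq M$, then (8) gives $|V_a^{M'}(x)-V_a^M(x)|\leq\operatorname{osc}_M(Tx)+2^{-M}$ for $a\in\Omega_M$. By (4), this bound passes to all shorter words. Therefore the limits
$$V_a(x):=\lim_{M\to\infty}V_a^M(x)$$
exist, and they satisfy (7)–(9) with the superscript omitted. In particular,
$$V_{\omega|m}(x)\longrightarrow Tx(\omega)\quad\text{as }m\to\infty,\text{ uniformly in }\omega.\tag{10}$$
Our function is
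$$f(x):=V_\emptyset(x)+\sum_{m\geq1}\kappa_m\theta_m(x).\tag{11}$$

For $a\in\Omega_{m-1}$, put $p^a(x):=P_m\big(\gamma_m(x),(V_{aj}(x))_j\big)$. Let $\mu_x$ be the Borel probability measure on $\Omega$ with these conditional probabilities, that is,
$$\mu_x[aj]=\mu_x[a]\,p_j^a(x).$$
Every set $[a]$ has positive $\mu_x$-measure.

**Lemma 3.2** *The function $f$ in (11) is convex, Lipschitz and Gâteaux differentiable on $X$. For every $x\in X$,*
$$f'(x)\in T^*\mu_x+Z.\tag{12}$$

*Proof* By (6), the series in (11) converges and its sum is $1$-Lipschitz. By (9), $V_\emptyset$ is Lipschitz.

For $a\in\Omega_m$ and $m\leq M$, put $U_a^M:=V_a^M+\sum_{s=m+1}^M\kappa_s\theta_s$. This function is convex if $m=M$. For $a\in\Omega_{m-1}$ we have
$$U_a^M=\max_{p\in\Sigma_{n_m}}\Big\{\sum_jp_jU_{aj}^M+\kappa_m\Big(\theta_m-\frac14\operatorname{Re}\big(H(p)\gamma_m\big)\Big)-\kappa_mE(p)\Big\}.$$
By Lemma 2.4(b) and backward induction, all the $U_a^M$ are convex. So is $f=\lim_MU_\emptyset^M$.

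Fix $x$ and $M$. For $y\in X$ and $v\in\mathbb R^{\Omega_M}$, run the recursion (7) with the parameters $\gamma_m(y)$, starting from the values $v_a$, $a\in\Omega_M$. Add $\sum_{m\leq M}\kappa_m\theta_m(y)$ to the value obtained at the empty word, and call the result $F_M(y,v)$. Then
$$f(y)=F_M\big(y,(V_a(y))_{a\in\Omega_M}\big)+\sum_{m>M}\kappa_m\theta_m(y).$$
By Lemma 2.3 and the chain rule, $F_M$ is Fréchet differentiable at $\big(x,(V_a(x))_a\big)$, with derivative
$$(h,v)\mapsto\langle z_M^*,h\rangle+\sum_{a\in\Omega_M}\mu_x[a]\,v_a,$$
where
$$z_M^*:=\sum_{m\leq M}\kappa_m\Big(\theta_m'(x)-\frac14\sum_{a\in\Omega_{m-1}}\mu_x[a]\operatorname{Re}\big(H(p^a(x))\gamma_m'(x)\big)\Big).$$
The $m$-th term belongs to $Z$ and has norm at most $2^{1-m}$. Hence $z_M^*$ converges in norm to some $z^*\in Z$.

Fix $h\in X$. By (9), for every $\omega$ the increment $V_{\omega|M}(x+th)-V_{\omega|M}(x)$ differs from $t\,Th(\omega)$ by at most $|t|\big(\operatorname{osc}_M(Th)+2^{-M}\|h\|\big)$. Consequently,
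$$\limsup_{t\to0}\Big|\frac{f(x+th)-f(x)}t-\langle z_M^*,h\rangle-\int_\Omega Th\,d\mu_x\Big|\leq\operatorname{osc}_M(Th)+2^{1-M}\|h\|.$$
Letting $M\to\infty$, we obtain $f'(x)=T^*\mu_x+z^*$. □

The next lemma is the main step. If the measures of several points have a common part, then each affine relation between the points forces one real linear function of $H_j$ to be nearly independent of $j$. Two relations force this for $H_j$ itself.

**Lemma 3.3** *Let $A\subset X$ be an affine subspace of finite dimension $k\geq0$. Let $x_1,\dots,x_N$ be distinct points of $A+W$, where $N=k+3$. Then no nonzero positive measure is absolutely continuous with respect to all of $\mu_{x_1},\dots,\mu_{x_N}$.*

*Proof* Suppose that there is such a measure. Write $\mu_r:=\mu_{x_r}$ and
$$\pi_s^r(\omega):=\frac{\mu_r[\omega|s]}{\mu_r[\omega|(s-1)]},\qquad s\geq1.$$

*Step 1: a set on which the conditional probabilities are close.* Let $\rho:=\sum_r\mu_r$ and $g_r:=d\mu_r/d\rho$. By our assumption, the set $S$ on which all the $g_r$ are positive has positive $\rho$-measure. Hence $\mu_1(S)>0$.

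By the martingale convergence theorem, $\mu_r[\omega|s]/\rho[\omega|s]\to g_r(\omega)$ for $\rho$-almost all $\omega$. Thus $\pi_s^r(\omega)/\pi_s^1(\omega)\to1$ for $\mu_1$-almost all $\omega\in S$. So there is $m_0$ such that
$$G:=\Big\{\omega\in\Omega:\ \Big|\log\frac{\pi_s^r(\omega)}{\pi_s^1(\omega)}\Big|\leq\eta\ \text{ for all }s\geq m_0\text{ and }r\leq N\Big\}$$
has positive $\mu_1$-measure. The same theorem, applied to the indicator of $G$, gives $\omega_0\in\Omega$ with
$$\frac{\mu_1(G\cap[\omega_0|s])}{\mu_1[\omega_0|s]}\longrightarrow1.\tag{13}$$

*Step 2: two affine relations.* The space
$$\Lambda:=\Big\{\lambda\in\mathbb R^N:\ \sum_r\lambda_r=0,\ \sum_r\lambda_rx_r\in W\Big\}$$
has dimension at least $N-k-1=2$. Take an Auerbach basis $\alpha,\beta$ of a two-dimensional subspace of $(\Lambda,\|\cdot\|_1)$. Thus $\|\alpha\|_1=\|\beta\|_1=1$, and the biorthogonal functionals have norm one. By the Hahn–Banach theorem, they are represented by vectors $\alpha',\beta'\in[-1,1]^N$. The numbers $\zeta_r:=(\alpha_r'-\mathrm i\beta_r')/2$ lie in the unit disc, and
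$$\sum_r\alpha_r\zeta_r=\frac12,\qquad\sum_r\beta_r\zeta_r=-\frac{\mathrm i}2.\tag{14}$$

*Step 3: choice of the level.* By Lemma 2.4(c), (10) and (13), there is $m\geq m_0$ such that, for $a:=\omega_0|(m-1)$ and all $r$ and $j$,
$$|\gamma_m(x_r)-\zeta_r|\leq\eta,\qquad|V_{aj}(x_1)-V_a(x_1)|+\kappa_m\leq1,\qquad\mu_1(G\cap[a])\geq(1-\eta)\mu_1[a].$$
Put $p^r:=p^a(x_r)$ and $J:=\{j:G\cap[aj]\neq\emptyset\}$. By (5), $\kappa_m\log(n_mp_j^1)\leq1$ for all $j$. Together with (6) and the choice of $a$, this gives
$$\max_jp_j^1\leq\eta,\qquad\sum_{j\in J}p_j^1\geq1-\eta.\tag{15}$$

For $j\in J$ we have $|\log(p_j^r/p_j^1)|\leq\eta$, and so $p_j^r\geq(1-\eta)p_j^1$. It follows that
$$\|p^r-p^1\|_1=2\sum_j(p_j^1-p_j^r)^+\leq4\eta.$$
Parts (a) and (c) of Lemma 2.2 now yield
$$|\gamma_m(x_r)H_j(p^r)-\zeta_rH_j(p^1)|\leq5\sqrt2\,\eta+\sqrt2\,\eta\leq9\eta,\qquad j\in J.\tag{16}$$

*Step 4: use of the relations.* Fix $j\in J$ and $\omega\in G\cap[aj]$. Apply (5) along $\omega$ at each level $s\geq m$, and add the resulting equalities. The left-hand sides telescope, so (10) gives
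$$\begin{aligned}Tx_r(\omega)-V_a(x_r)={}&\sum_{s\geq m}\kappa_s\log\big(n_s\pi_s^r(\omega)\big)\\&+\frac{\kappa_m}4\operatorname{Re}\Big(\gamma_m(x_r)\big(H_j(p^r)-(1+\mathrm i)H(p^r)\big)\Big)+R_r.\end{aligned}\tag{17}$$
Here $R_r$ is the sum of the last terms of (5) at the levels $s>m$. It converges absolutely, and $|R_r|\leq\sum_{s>m}\kappa_s\leq2\eta\kappa_m$. In particular, the series of logarithms converges as well.

Let $\lambda\in\{\alpha,\beta\}$. Multiply (17) by $\lambda_r$ and sum over $r$. Since $T$ vanishes on $W$, we have $\sum_r\lambda_rTx_r=0$. Since $\sum_r\lambda_r=0$ and $\omega\in G$,
$$\Big|\sum_r\lambda_r\log\big(n_s\pi_s^r(\omega)\big)\Big|=\Big|\sum_r\lambda_r\log\frac{\pi_s^r(\omega)}{\pi_s^1(\omega)}\Big|\leq\eta,\qquad s\geq m.$$
The logarithms therefore contribute at most $2\eta\kappa_m$ in absolute value, and so do the terms $R_r$. Dividing by $\kappa_m/4$, we get
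$$\Big|\sum_r\lambda_r\operatorname{Re}\big(\gamma_m(x_r)H_j(p^r)\big)-C_\lambda\Big|\leq16\eta,$$
where
$$C_\lambda:=\sum_r\lambda_r\Big(\operatorname{Re}\big(\gamma_m(x_r)(1+\mathrm i)H(p^r)\big)-\frac4{\kappa_m}V_a(x_r)\Big)$$
depends on neither $j$ nor $\omega$. By (14) and (16), for all $j\in J$,
$$\Big|\frac12\operatorname{Re}H_j(p^1)-C_\alpha\Big|\leq25\eta,\qquad\Big|\frac12\operatorname{Im}H_j(p^1)-C_\beta\Big|\leq25\eta.$$
Hence $|H_j(p^1)-H_{j'}(p^1)|\leq100\sqrt2\,\eta<0.15$ for all $j,j'\in J$. In view of (15), this contradicts Lemma 2.2(d). □

**Theorem 3.1** *Let $X$ be a separable Banach space containing $\ell_1$, and let $W\subset X$ be a finite-dimensional subspace, possibly $\{0\}$. There are a Lipschitz, Gâteaux differentiable convex function $f:X\to\mathbb R$ and a constant $c>0$ with the following properties.*

(a) *For every affine subspace $A$ of finite dimension $k\geq0$ and all distinct $x_1,\dots,x_{k+3}\in A+W$,*
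$$\sum_{r=2}^{k+3}\|f'(x_r)-f'(x_1)\|\geq c.$$

(b) *Every infinite subset $B$ of a finite-dimensional affine subspace contains a set $D$ of the same cardinality such that*
$$\Big\|\sum_{x\in D}b_xf'(x)\Big\|\geq c\sum_{x\in D}|b_x|$$
*for all finitely supported real families $(b_x)$.*

(c) *For all $x\in X$, $w\neq0$ and $t_n\downarrow0$, the sequence $\{f'(x+t_nw)\}$ has no weakly Cauchy subsequence. In particular, $f$ has no good ray.*

*Conversely, a nonzero separable Banach space which carries a Lipschitz, Gâteaux differentiable function satisfying* (b) *contains $\ell_1$.*

*Proof* Take $f$ from (11) and put $c:=c_0/2$. By (1) and (12), for every finitely supported family $(b_x)$,
$$\Big\|\sum_xb_xf'(x)\Big\|\geq c_0\Big\|\sum_xb_x\mu_x\Big\|.\tag{18}$$

(a) Let $g_r$ be the density of $\mu_{x_r}$ with respect to $\rho:=\sum_r\mu_{x_r}$. By Lemma 3.3, $\min_rg_r=0$ almost everywhere. Hence $g_1\leq\sum_{r\geq2}(g_1-g_r)^+$ almost everywhere. Integration gives $\sum_{r\geq2}\|\mu_{x_r}-\mu_{x_1}\|\geq2$, and (18) applies.

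(b) Let $B$ lie in an affine subspace of dimension $k$. First suppose that $B$ is countable, and list its points as $x_1,x_2,\dots$ without repetition. Put $\rho:=\sum_n2^{-n}\mu_{x_n}$, and let $S_n$ be the set where $d\mu_{x_n}/d\rho$ is positive. By Lemma 3.3, $\rho$-almost every point belongs to at most $k+2$ of these sets. Thus $\sum_n\rho(S_n)<\infty$.

Since each $\mu_{x_n}$ is absolutely continuous with respect to $\rho$, we can choose $n(1)<n(2)<\cdots$ with
$$\mu_{x_{n(l)}}\Big(\bigcup_{n\geq n(l+1)}S_n\Big)\leq\frac14.$$
The sets $S_{n(l)}\setminus\bigcup_{n\geq n(l+1)}S_n$ are pairwise disjoint, and the $l$-th of them has $\mu_{x_{n(l)}}$-measure at least $3/4$. Split each measure into its restriction to this set and the remainder. We obtain
$$\Big\|\sum_lb_l\mu_{x_{n(l)}}\Big\|\geq\frac34\sum_l|b_l|-\frac14\sum_l|b_l|=\frac12\sum_l|b_l|.$$
By (18), the set $D:=\{x_{n(l)}:l\geq1\}$ is as required.

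Now let $B$ be uncountable, and fix $x\in B$. For $y\in B\setminus\{x\}$, let $S_y$ be the set where the part of $\mu_y$ absolutely continuous with respect to $\mu_x$ has positive density. The restriction of $\mu_x$ to $S_y$ is absolutely continuous with respect to $\mu_y$. By Lemma 3.3, any $k+2$ of these sets, with distinct indices, have a $\mu_x$-null intersection. Hence all finite sums of the numbers $\mu_x(S_y)$ are at most $k+1$. It follows that $\mu_y$ and $\mu_x$ are mutually singular for all but countably many $y\in B$.

Let $D$ be a maximal subset of $B$ whose measures are pairwise singular. By maximality and the preceding paragraph, $B$ is a union of countable sets indexed by $D$. So $D$ and $B$ have the same cardinality. Since $\|\sum_{x\in D}b_x\mu_x\|=\sum_{x\in D}|b_x|$, (18) gives the estimate.

(c) Every subsequence of $\{x+t_nw\}$ takes infinitely many values. By (b), it has a further subsequence along which the gradients are equivalent to the unit vector basis of $\ell_1$. Such a sequence is not weakly Cauchy.

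For the converse, apply (b) to a line. The gradients are bounded, so $X^*$ contains $\ell_1(D)$ with $D$ of cardinality continuum. By Pełczyński's theorem, $X$ contains $\ell_1$. □

By Lemma 3.1, the number $k+3$ in part (a) cannot be lowered for any $k\geq1$, nor for $k=0$ when $W\neq\{0\}$.

**Corollary 3.1** *For a nonzero separable Banach lattice $X$, the following are equivalent.*

(i) *$X^*$ is separable.*

(ii) *For every continuous convex function on $X$, all rays issuing from the points of some dense $G_\delta$ set are good.*

(iii) *Every continuous convex function on $X$ has a good ray.*

(iv) *For every Lipschitz, Gâteaux differentiable convex function $f$ on $X$, there are $x\in X$, $w\neq0$ and $t_n\downarrow0$ such that $\{f'(x+t_nw)\}$ is weakly Cauchy.*

*Proof* Under (i), every continuous convex function is Fréchet differentiable on a dense $G_\delta$ set [6]. At such points its subdifferential is single-valued and norm-to-norm upper semicontinuous [7]. This gives (ii). The implications (ii)⇒(iii)⇒(iv) are obvious.

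If (iv) holds, then $X$ does not contain $\ell_1$, by Theorem 3.1(c). By a theorem of Lotz, the dual of a Banach lattice not containing $\ell_1$ has the Radon–Nikodým property; see [16, 17]. For separable $X$, this means that $X^*$ is separable [16]. □

## 4 Conclusions

1. On every separable Banach space containing $\ell_1$, there is a Lipschitz, Gâteaux differentiable convex function for which Giannessi's limit exists along no ray, either strongly or weakly, even after passing to subsequences. For this function the hypotheses of Theorem 3.1 in [5] hold at no point and in no direction.

2. The numbers of points involved are optimal. Every continuous convex function on a nonzero Banach space has collinear triples with arbitrarily close subgradients, and it has such pairs in each prescribed direction. Theorem 3.1 excludes collinear quadruples, and also triples in a direction chosen in advance.

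3. Among nonzero separable Banach lattices, good rays exist for all continuous convex functions exactly when the dual is separable. Among general separable spaces, we leave one case undecided: spaces which have a nonseparable dual but do not contain $\ell_1$. The converse in Theorem 3.1 excludes property (b) there, but it does not produce a good ray.
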